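# Nonparametric Regression for Spherical Data With Unknown Errors in Both Variables

Claude

*Autonomous unpublished manuscript*

We study regression between two spheres of the same dimension, at least two, when the regression function is an unknown diffeomorphism. Both directions are observed once, with independent, rotationally symmetric errors whose laws are unknown. For smooth maps, smooth positive design densities, and errors with nonzero harmonic coefficients, we classify the ways in which identification can fail. Up to antipodal relabeling, the map and the design are identified except within two classical parametric families, the Möbius and the projective linear maps. If the coefficients are positive, as for von Mises–Fisher errors, the map is always identified. If they also decay at most polynomially, and the map and design are smooth enough, a smoother with estimated weights is asymptotically equivalent to the one that knows the error law. This holds uniformly on compact classes that avoid Möbius maps and two symmetric configurations. Under conditions on the decay orders, we show that its rate is minimax, and that near a rotation with nonuniform design no estimator converges uniformly faster than $n^{-1/4}$.

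KEY WORDS: Blind deconvolution; Identifiability; Intertwining operator; Minimax rate; Möbius transformation; Spherical harmonics.

## 1. INTRODUCTION

Paired directions usually come from two imperfect instruments. This is so when two sensors are calibrated against each other, when star positions are compared across coordinate systems, and when points on two tectonic plates are matched. In such problems neither variable is free of error, and the laws of the errors are seldom known.

Three parametric families have been used to relate the two directions: rotations (Chang 1986), Möbius transformations (Downs 2003), and projective linear transformations (Rosenthal et al. 2014). For rotations, Chang (1989) allowed rotationally symmetric errors in both variables. Di Marzio, Panzera, and Taylor (2014) removed the parametric restriction by smoothing each coordinate of the response and normalizing the result. Later nonparametric proposals include diffeomorphic fits (Rosenthal et al. 2017) and local rotations (Di Marzio, Panzera, and Taylor 2019). These methods treat the predictor as exact. When it is not, they target the mean direction given the contaminated predictor, which generally differs from the map of interest.

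Existing corrections on the sphere rely on outside information. Spherical deconvolution (Healy, Hendriks, and Kim 1998) and the regression estimator of Jeon and Van Keilegom (2023) assume a known error law. Delattre et al. (2012) assume a separate noisy observation of the error operator.

More is known in Euclidean space. Reiersøl (1950) characterized identification of the linear errors-in-variables model. Schennach and Hu (2013) showed that, on the line and under regularity conditions, a nonparametric regression function is identified without side information outside a small parametric family. Gassiat, Le Corff, and Lehéricy (2022) obtained multivariate identification for light-tailed signals, with logarithmic rates for density estimation. Capitao-Miniconi and Gassiat (2023) applied that approach to a signal supported on a sphere and observed with additive Euclidean noise. These arguments factorize a Euclidean characteristic function, and do not apply to errors that keep the data on the sphere.

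In this article, we ask whether the pairs alone determine a nonparametric map between spheres, and what is lost by not knowing the error laws. For smooth diffeomorphisms with smooth positive designs, and errors with nonzero harmonic coefficients, we prove a spherical counterpart of the theorems of Reiersøl and of Schennach and Hu. The exceptional maps turn out to be the parametric ones listed above. For errors with positive, polynomially decaying coefficients, we then show that the known-error rate is attained away from an explicit exceptional set, given enough smoothness, and that it can fail near rotations. To our knowledge, neither identification nor rates were previously available in this setting.

The operators that produce the exceptions are classical. They are the intertwining operators of Knapp and Stein (1971) and the cosine transforms (see Ólafsson and Pasquale 2012). Computing their eigenvalues by a recursion in the degree is the method of Branson, Ólafsson, and Ørsted (1996). Our contribution is the converse for arbitrary diffeomorphisms and multipliers of arbitrary growth, together with a quantitative version of it.

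In Section 2, we state the model. Section 3 treats identification. In Section 4, we construct the estimator and derive its accuracy, and Section 5 contains lower bounds. Proofs are collected in the Appendix.

## 2. PRELIMINARIES

Throughout, $d\ge3$. Integrals over $\mathbb S^{d-1}$ refer to the uniform probability measure, $\|\cdot\|$ is the $L^2$ norm, and $|\cdot|$ is the Euclidean norm. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. Its dimension is $N_\ell\asymp(1+\ell)^{d-2}$, and $-\Delta$ acts on it as $\lambda_\ell:=\ell(\ell+d-2)$. The projection $\Pi_\ell$ onto $\mathcal H_\ell$ has kernel
$$Z_\ell(x\cdot y)=\frac{\ell+\nu}{\nu}\,C^\nu_\ell(x\cdot y),\qquad \nu:=\frac{d-2}{2},$$
where $C_\ell^\nu$ is a Gegenbauer polynomial. For a function $u$ we write $u_\ell:=\Pi_\ell u$, coordinatewise if $u$ is vector valued. For an operator $O$ we write $O_{\ell k}:=\Pi_\ell O\Pi_k$, and $\|O\|_{\rm HS}$ is its Hilbert–Schmidt norm.

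A *multiplier* is an operator acting as a scalar on each $\mathcal H_\ell$. The multiplier $\Lambda$ with values $\langle\ell\rangle:=(1+\lambda_\ell)^{1/2}$ defines the Sobolev norms $\|u\|_{H^t}:=\|\Lambda^tu\|$.

Let $U$ be an unobserved direction with positive density $f$. Let $m$ be a diffeomorphism of $\mathbb S^{d-1}$, with absolute Jacobian determinant $J$. We observe independent copies $\{(X_i,Y_i),\,i=1,\dots,n\}$ of
$$X=U\cos\theta_1+\xi_1\sin\theta_1,\qquad Y=m(U)\cos\theta_2+\xi_2\sin\theta_2. \tag{1}$$
Here $U$ and the angles $\theta_1,\theta_2\in[0,\pi]$ are independent. Given these, $\xi_1$ and $\xi_2$ are independent uniform unit vectors orthogonal to $U$ and $m(U)$, respectively. The laws of the two angles are unknown. They are determined by the *coefficients*
$$a_\ell:=E[Z_\ell(\cos\theta_1)]/N_\ell,\qquad b_\ell:=E[Z_\ell(\cos\theta_2)]/N_\ell,$$
which lie in $[-1,1]$ and satisfy $a_0=b_0=1$. We call $\vartheta=(m,f,a,b)$ a *model*.

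Let $A$ and $B$ be the multipliers with values $a_\ell$ and $b_\ell$, and set $Mv:=f\cdot(v\circ m)$. By the Funk–Hecke formula,
$$E[u(X)v(Y)]=\langle u,\Gamma v\rangle,\qquad \Gamma:=AMB. \tag{2}$$
Thus knowing the law of $(X,Y)$ is the same as knowing $\Gamma$. In particular, the mean direction of $Y$ given $X$ is that of $A(fm)$, and this is what an uncorrected smoother estimates.

Two relabelings leave (1) unchanged. One replaces $(m,f,a_\ell)$ by $(m(-\,\cdot),f(-\,\cdot),(-1)^\ell a_\ell)$. The other replaces $(m,b_\ell)$ by $(-m,(-1)^\ell b_\ell)$. The four models they generate are the *mirror images* of $\vartheta$.

## 3. IDENTIFICATION

The *Möbius* and the *projective* maps are, respectively,
$$x\mapsto Q\left\{\frac{(1-|z|^2)(x+z)}{|x+z|^2}+z\right\}\qquad\text{and}\qquad m_G(x):=\frac{Gx}{|Gx|},$$
where $Q$ is orthogonal, $|z|<1$, and $G$ is invertible. Both families contain the orthogonal maps.

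*Definition 3.1.* A model is *smooth* if $m$ and $f$ are $C^\infty$ and all the $a_\ell$ and $b_\ell$ are nonzero. It is *antipodal* if $m$ is odd and $f$ is even. It is *uniform* if $f\equiv J\equiv1$.

In an antipodal model, a random change of sign can be moved from $X$ to $Y$ without altering their joint law. In a uniform model, the same is true of contamination by uniform outliers. These operations affect only the errors. The next theorem shows that there are just two further sources of ambiguity. Quantities attached to a second model carry a tilde.

**Theorem 3.1.** Let $\vartheta$ and $\tilde\vartheta$ be smooth models under which $(X,Y)$ has the same law. Then, after replacing $\tilde\vartheta$ by one of its mirror images, one of the following holds.

(i) $\tilde m=m$ and $\tilde f=f$. If $\vartheta$ is neither antipodal nor uniform, then also $\tilde a=a$ and $\tilde b=b$.

(ii) $m$ is a nonorthogonal Möbius map, $\tilde m=m$, and $f\propto J^{\rho}$, $\tilde f\propto J^{1-\rho}$ for some $\rho\in\mathbb R$.

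(iii) $m=m_G$ is a nonorthogonal projective map, $\tilde m=m_{G^{-\top}}$, and $f\propto J^{\rho}$, $\tilde f\propto\tilde J^{1-\rho}$ for some $\rho\in\mathbb R$.

Conversely, let $m,\tilde m,f,\tilde f$ be as in (ii) or (iii), with $\rho$ outside a certain discrete set disjoint from $(0,1)$. Then there are error laws for which the two models are smooth and give the same law of $(X,Y)$.

*Proof.* See the Appendix. □

No rate of decay is imposed on the coefficients, and the errors need not have densities. Many standard error laws have positive coefficients. Examples are the von Mises–Fisher and Brownian laws, and all their mixtures and convolutions. For such laws the map has no exceptions.

**Corollary 3.1.** If, in Theorem 3.1, all coefficients of both models are positive, then $\tilde m=m$. Moreover $\tilde\vartheta=\vartheta$, unless $\vartheta$ is antipodal, or is uniform, or has a Möbius map with $f$ proportional to a power of $J$.

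*Proof.* See the Appendix. □

*Remark 3.1.* The idea of the proof is that an infinitesimal rotation $L$ commutes with $B$. Formally,
$$\Gamma L\Gamma^{-1}=A\,(MLM^{-1})\,A^{-1},$$
so the response error drops out. The middle factor is a first-order differential operator, and very few multipliers conjugate one such operator into another. The calculation is only formal, because ratios of coefficients of two error laws can grow and oscillate arbitrarily fast. Lemmas A.3 and A.4 deal with this.

## 4. ESTIMATION

Fix $\beta,\gamma>0$, a constant $c_0>1$, and an integer
$$s\ge\max(\beta,\gamma)+d/2+2. \tag{3}$$
Let $\Theta$ be the set of models in which $m$, $m^{-1}$, $f$, and $1/f$ have $W^{s,\infty}$ norms at most $c_0$, and
$$a_\ell\ge c_0^{-1}\langle\ell\rangle^{-\beta},\qquad b_\ell\ge c_0^{-1}\langle\ell\rangle^{-\gamma},\qquad \ell\ge0. \tag{4}$$
Give $\Theta$ the topology of uniform convergence of $(m,f)$ and termwise convergence of $(a,b)$. By the Arzelà–Ascoli theorem and weak compactness of laws on $[0,\pi]$, it is compact, and $(m,f)$ converges in $C^{s-1}$ along convergent sequences.

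Call a model *regular* if it is neither antipodal nor uniform and $m$ is not a Möbius map. Regular models form an open subset of $\Theta$.

### 4.1 Recovering the Error Law

For any two laws on $\mathbb S^{d-1}\times\mathbb S^{d-1}$, with cross-moment operators $\Gamma$ and $\tilde\Gamma$ defined by the first identity in (2), set
$$\mathcal D(\Gamma,\tilde\Gamma)^2:=\sum_{\ell,k}\langle\ell\rangle^{-d}\langle k\rangle^{-d}\,\|\Gamma_{\ell k}-\tilde\Gamma_{\ell k}\|_{\rm HS}^2 .$$
The series converges uniformly because $\|\Gamma_{\ell k}\|^2_{\rm HS}\le N_\ell N_k$. Although this distance is weak, the error coefficients are Lipschitz with respect to it.

**Theorem 4.1.** Let $\mathcal K\subset\Theta$ be a compact set of regular models, and put $q:=\beta+\gamma+d/2+2$. There is a constant $C$ such that, for all $\vartheta\in\mathcal K$, $\tilde\vartheta\in\Theta$, and $\ell\ge0$,
$$|a_\ell/\tilde a_\ell-1|\le C\langle\ell\rangle^{q}\,\mathcal D(\Gamma,\tilde\Gamma).$$

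*Proof.* See the Appendix. □

Let $\hat\Gamma$ correspond to the empirical law of the sample. Take a measurable minimizer of $\mathcal D(\hat\Gamma,\Gamma)$ over $\Theta$, and denote its predictor error coefficients by $\hat a_\ell$.

### 4.2 The Regression Estimator

For a truncation level $K$, define
$$\hat\mu(x):=\frac1n\sum_{i=1}^n\Bigg\{\sum_{\ell\le K}\frac{Z_\ell(x\cdot X_i)}{\hat a_\ell}\Bigg\}Y_i,\qquad \hat m(x):=\frac{\hat\mu(x)}{|\hat\mu(x)|}, \tag{5}$$
with $\hat m(x):=Y_1$ if $\hat\mu(x)=0$. This has the form of the normalized local constant fit of Di Marzio, Panzera, and Taylor (2014). The weight is the deconvolution kernel used by Jeon and Van Keilegom (2023), here estimated from the same sample. Let $\mu^\circ$ and $m^\circ$ be the oracle versions of (5), which use the true $a_\ell$. Set
$$R_n:=n^{-2s/(2s+2\beta+d-1)}.$$

**Theorem 4.2.** Let $K\asymp n^{1/(2s+2\beta+d-1)}$. Then $E\|m^\circ-m\|^2=O(R_n)$ uniformly on $\Theta$. Uniformly on every compact set of regular models in $\Theta$,
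$$E\Big[\sup_\ell\,\langle\ell\rangle^{-2q}(\hat a_\ell-a_\ell)^2\Big]=O(n^{-1}),\qquad E\|\hat m-m^\circ\|^2=o(R_n),$$
and consequently $E\|\hat m-m\|^2=O(R_n)$.

*Proof.* See the Appendix. □

*Remark 4.1.* Both $\Theta$ and $\mathcal D$ are invariant under separate rotations of the two spheres. Rotating the predictors or the responses therefore leaves the set of minimizing sequences $\hat a$ unchanged. With the same choice of $\hat a$, the fit (5) rotates accordingly.

*Remark 4.2.* Condition (4) excludes von Mises–Fisher errors. For these, minimize $\mathcal D$ over any compact set of smooth models with positive coefficients that contains the truth. Corollary 3.1 and the continuity of $\mathcal D$ show that the map of the minimizer is consistent in the supremum norm. We give no rate in that case.

*Remark 4.3.* The constants defining $\Theta$ are treated as known. The first step is a nonconvex minimization, whose computation we do not address.

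## 5. LOWER BOUNDS

Let $a^0_\ell:=\langle\ell\rangle^{-\beta}/2$ and $b^0_\ell:=\langle\ell\rangle^{-\gamma}/2$ for $\ell\ge1$. These are coefficients of error laws. With probability one half the observation is uniform. Otherwise it follows the heat kernel $e^{\tau\Delta}$, where $\tau$ is a gamma variable with unit scale and shape $\beta/2$ or $\gamma/2$. Infima below are over all estimators $\check m$.

**Theorem 5.1.** Suppose that $\gamma\ge\beta$ and $\gamma>(d+1)/2$. Let $m_0$ be a $C^\infty$ diffeomorphism, and let $c_0$ be large enough. For every neighborhood $\mathcal N$ of $(m_0,1,a^0,b^0)$ in $\Theta$,
$$\liminf_{n\to\infty}\;R_n^{-1}\inf_{\check m}\sup_{\vartheta\in\mathcal N}E\|\check m-m\|^2>0 .$$
This remains true if $f$, $a$, and $b$ are known.

*Proof.* See the Appendix. □

When $(m_0,1,a^0,b^0)$ is regular, it has a compact neighborhood of regular models. Under the stated conditions, $R_n$ is then the minimax rate on that neighborhood, whether or not the error laws are known. The situation is different near a rotation.

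**Theorem 5.2.** Suppose that $\gamma>(d+7)/2$. Let $Q$ be a rotation, let $f_0$ be a nonconstant positive $C^\infty$ density, and let $c_0$ be large enough. For every neighborhood $\mathcal N$ of $(Q,f_0,a^0,b^0)$ in $\Theta$,
$$\liminf_{n\to\infty}\;n^{1/2}\inf_{\check m}\sup_{\vartheta\in\mathcal N}E\|\check m-m\|^2>0 .$$

*Proof.* See the Appendix. □

By (3), $R_n=o(n^{-1/2})$. Ignorance of the error laws therefore costs a power of $n$ near these models, so the regularity assumption cannot be dropped from Theorem 4.2. The reason is that, to first order, a small error in the predictor acts as a drift along $\nabla\log f_0$, as in the Euclidean expansion of Chesher (1991). At a rotation, its remaining first-order effects can be absorbed by the design density and the response error.

## APPENDIX

Positive constants $c$ and $C$ may change from line to line.

For a skew-symmetric matrix $L$, we also write $L$ for the operator $u\mapsto(Lx)\cdot\nabla u$, which commutes with all multipliers. The vector field $V:=(Dm)^{-1}Lm$ has flow $m^{-1}\circ e^{\tau L}\circ m$, which preserves $J\,dx$. Hence $\operatorname{div}V=-V\cdot\nabla\log J$, and
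$$P:=MLM^{-1}=V\cdot\nabla+\tfrac12\operatorname{div}V+h,\qquad h:=-V\cdot\nabla\log(f/\sqrt J). \tag{A.1}$$
As $L$ varies, the fields $V$ span every tangent space. Write $V=\nabla\alpha+W$, where $\int\alpha=0$ and $\operatorname{div}W=0$. We regard $W$ as $\mathbb R^d$-valued. Its coordinates $W\cdot\nabla x_i$ have mean zero, so $W_0=0$. The dependence of $P,V,h,\alpha,W$ on $L$ is suppressed.

Call a triple $(\ell,j,r)$ of nonnegative integers *triangular* if $|\ell-j|\le r\le\ell+j$ and $g:=(\ell+j+r)/2$ is an integer. By Dougall's formula (Andrews, Askey, and Roy 1999, Theorem 6.8.2), the coefficient of $C^\nu_r$ in $C^\nu_\ell C^\nu_j$ vanishes unless the triple is triangular, and then equals
$$\frac{(r+\nu)\,(\nu)_{g-r}(\nu)_{g-\ell}(\nu)_{g-j}\,(2\nu)_g\,r!}{(g+\nu)\,(g-r)!\,(g-\ell)!\,(g-j)!\,(\nu)_g\,(2\nu)_r}.$$
Define $c_{\ell jr}$ and $c^+_{\ell jr}$ by
$$Z_\ell Z_j=\sum_{r\ge0}c_{\ell jr}Z_r,\qquad Z_\ell'Z_j'=\sum_{r\ge1}c^+_{\ell jr}Z_r'.$$
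Then $c_{\ell jr}$ is positive on triangular triples and zero elsewhere. For fixed $r$, its positive values are of order $\langle\ell\rangle^{d-2}$. The derivative $Z_\ell'$ is $d$ times the kernel $Z_{\ell-1}$ of $\mathbb S^{d+1}$. Therefore $c^+_{\ell jr}$ is positive when $(\ell-1,j-1,r-1)$ is triangular and zero otherwise. For fixed $r$, its positive values are of order $\langle\ell\rangle^{d}$. Finally, put $\delta_{\ell j}:=(\lambda_j-\lambda_\ell)/2$.

**Lemma A.1.** Let $O=V\cdot\nabla+\frac12\operatorname{div}V+h$, for any $C^2$ field $V=\nabla\alpha+W$ decomposed as above and any continuous $h$. Then
$$\|O_{\ell j}\|_{\rm HS}^2=\sum_r c_{\ell jr}\|h_r+\delta_{\ell j}\alpha_r\|^2+\sum_rc^+_{\ell jr}\|W_r\|^2 .$$

*Proof.* For $u\in\mathcal H_\ell$ and $v\in\mathcal H_j$, integration by parts gives
$$\langle u,Ov\rangle=\int\Big\{\tfrac12V\cdot(u\nabla v-v\nabla u)+huv\Big\}=\int u\,(wv+W\cdot\nabla v),$$
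where $w:=h+\delta_{\ell j}\alpha$. Square this and sum over orthonormal bases. Below, all kernels are evaluated at $x\cdot y$.

The term quadratic in $w$ is $\iint w(x)w(y)Z_\ell Z_j=\sum_rc_{\ell jr}\|w_r\|^2$. The cross term is $2\iint w(x)\,W(y)\cdot Z_\ell\nabla_yZ_j$. It vanishes because $Z_\ell\nabla_yZ_j$ is a gradient in $y$.

For the last term, put $\Phi:=\sum_rc^+_{\ell jr}Z_r$, so that $\Phi'=Z'_\ell Z'_j$. Two integrations by parts in $x$ give
$$\iint Z_\ell\;W(x)\cdot\nabla_x\{Z_j'\,W(y)\cdot x\}=-\iint\{W(x)\cdot\nabla_x\Phi\}\,W(y)\cdot x=\iint\Phi\;W(x)\cdot W(y).$$
This equals $\sum_rc^+_{\ell jr}\|W_r\|^2$. □

**Lemma A.2.** Suppose that the stated hypothesis holds for every $L$.

(a) If $\tilde V=V$, then $\tilde m=\pm m$. If $\tilde P=P$, then also $\tilde f=f$.

(b) If $W=W_1$ and $\alpha=\alpha_1$, then $m$ is Möbius. If $W=W_1$ and $\alpha=\alpha_2$, then $m$ is projective.

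(c) If $h_r=\alpha_r=0$ for odd $r$ and $W_r=0$ for even $r$, the model is antipodal.

(d) If $h_r=\alpha_r=0$ for all $r\ge1$, the model is uniform.

*Proof.* Since $d\ge3$, the rotations fixing $x$ have no common fixed points other than $\pm x$. A diffeomorphism commuting with $SO(d)$ is therefore $\pm\mathrm{id}$.

(a) Apply this to $\tilde m\circ m^{-1}$. If $\tilde P=P$, then (A.1) gives $V\cdot\nabla\log(f/\tilde f)=0$ for all $L$, so $\tilde f=f$.

(b) Linear tangent fields are infinitesimal rotations. Together with $\nabla\mathcal H_1$ they form the Lie algebra of the Möbius group $SO_0(d,1)$. Together with $\nabla\mathcal H_2$ they form that of $SL(d,\mathbb R)$, whose fields are $V_F(x)=Fx-(x\cdot Fx)x$ with $\operatorname{tr}F=0$. Thus $m^{-1}SO(d)\,m$ is a compact subgroup of the group in question.

By Cartan's theorem, every compact subgroup of either group is conjugate to a subgroup of $SO(d)$ (Helgason 1978, Chapter VI). Comparing dimensions, we find an element $g$ of the group such that $m\circ g$ normalizes $SO(d)$. The pullback of the round metric by $m\circ g$ is then rotation invariant and has the same volume, so it is the round metric. Hence $m\circ g$ is orthogonal.

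(c) Every $V$ is odd, so $m\circ(-\mathrm{id})\circ m^{-1}$ commutes with $SO(d)$. Having no fixed point, it equals $-\mathrm{id}$. Thus $m$ is odd and $J$ is even. Since $h$ is even, every $V\cdot\nabla$ annihilates the odd part of $\log f$, which therefore vanishes.

(d) Here $V\cdot\nabla\log J=-\Delta\alpha=0$, so $J\equiv1$. The function $h=-V\cdot\nabla\log f$ is constant and vanishes at a maximum of $f$. Hence $f\equiv1$. □

For a diffeomorphism $g$, let $\omega(g)$ be the minimum over $x$ of the smallest singular value of $Dg(x)$. The Jacobian has mean one, so $\omega(g)\le1$, with equality only for orthogonal $g$.

**Lemma A.3.** Let $g$ be a $C^\infty$ diffeomorphism, $w$ a positive $C^\infty$ function, and $\omega>\omega(g)$. There is $c>0$ such that, for all large $k$, some complex harmonic $\psi$ of degree $k$ and unit norm satisfies
$$\Big\|\sum_{\ell\le\omega k}\Pi_\ell\{w\cdot(\psi\circ g)\}\Big\|\ge c .$$

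*Proof.* Put $\omega_0:=\omega(g)$. Choose $x_0$ and a unit tangent vector $e$ at $y_0:=g(x_0)$ with $|Dg(x_0)^\top e|=\omega_0$. Let $\psi$ be the normalized multiple of $\{(y_0+ie)\cdot y\}^k$. As $k\to\infty$, the measure $|\psi|^2dy$ converges weakly to the uniform law on the great circle through $y_0$ and $e$.

Take a smooth $\chi$ with $0\le\chi\le1$, supported within distance $\eta$ of $x_0$ and equal to one within distance $\eta/2$. Set $u:=\chi\cdot(\psi\circ g)$ and $v:=w\cdot(\psi\circ g)$. With constants independent of small $\eta$,
$$\liminf_k\|u\|^2\ge c\eta,\qquad\langle v,u\rangle\ge c\|u\|^2,\qquad\|v\|\le C .$$

The function $\psi\circ g$ is a multiple of $\zeta^k$, where $\zeta:=(y_0+ie)\cdot g$. We have $\zeta(x_0)=1$ and $\nabla\zeta(x_0)=iDg(x_0)^\top e$. Hence $\nabla\zeta\cdot\nabla\zeta/\zeta^2=-\omega_0^2+O(\eta)$ on the support of $\chi$, and differentiation gives
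$$\|(\Delta+k^2\omega_0^2)u\|\le C\eta k^2\|u\|+C_\eta k .$$
For $\ell>\omega k$ we have $\lambda_\ell-k^2\omega_0^2\ge(\omega^2-\omega_0^2)k^2$. The part of $u$ in those degrees thus has norm at most $C\eta\|u\|+C_\eta/k$.

Splitting $\langle v,u\rangle$ at degree $\omega k$ and dividing by $\|u\|$, we get
$$\liminf_k\Big\|\sum_{\ell\le\omega k}v_\ell\Big\|\ge c\eta^{1/2}-C\eta .$$
This is positive for small $\eta$. □

For two models, let $T$ and $\Sigma$ be the multipliers with values
$$t_\ell:=a_\ell/\tilde a_\ell,\qquad\sigma_k:=\tilde b_k/b_k .$$
Then $t_0=\sigma_0=1$, and $\Gamma=\tilde\Gamma$ is equivalent to
$$t_\ell M_{\ell k}=\sigma_k\tilde M_{\ell k}\quad\text{for all }\ell,k. \tag{A.2}$$

**Lemma A.4.** If two smooth models satisfy (A.2), then, for all $L$, $\ell$, and $j$,
$$t_\ell P_{\ell j}=t_j\tilde P_{\ell j}. \tag{A.3}$$

*Proof.* It suffices that $1/t_\ell$ and $1/\sigma_k$ grow at most polynomially. In that case $T^{-1}$ and $\Sigma^{-1}$ are continuous on $C^\infty$, and (A.2) gives $T^{-1}=M\Sigma^{-1}\tilde M^{-1}$ there. Since $L$ commutes with $\Sigma^{-1}$, we get $PT^{-1}=T^{-1}\tilde P$, which is (A.3).

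Suppose first that $m$ and $\tilde m$ are not both orthogonal. Choose $\omega>\omega(m)$ and $\tilde\omega>\omega(\tilde m^{-1})$ with $\omega\tilde\omega<1$. Lemma A.3 applies to $M$ and to the adjoint $\tilde M^*u=(\tilde fu/\tilde J)\circ\tilde m^{-1}$. Combine it with (A.2), the adjoint of (A.2), and the boundedness of $M$ and $\tilde M$. This yields
$$|\sigma_k|\ge c\min_{\ell\le\omega k}|t_\ell|,\qquad|t_\ell|\ge c\min_{k\le\tilde\omega\ell}|\sigma_k| .$$
These hold for large indices, and hence for all indices after decreasing $c$. The function $\underline t(x):=\min_{\ell\le x}|t_\ell|$ therefore satisfies $\underline t(x)\ge c^2\,\underline t(\omega\tilde\omega x)$, and it equals one for $x<1$. Iterating $O(\log x)$ times gives a polynomial lower bound for $|t_\ell|$, and then for $|\sigma_k|$.

Now let both maps be orthogonal. Then $M_{11}$ is the product of the positive definite operator $\Pi_1f\Pi_1$ and composition with $m$, and similarly for $\tilde M_{11}$. Uniqueness of the polar decomposition and (A.2) give $\tilde m=\pm m$. The mirror image that changes the sign of $\tilde m$ alters neither $t$ nor $\tilde P$, so assume $\tilde m=m$. For $O=I$ or $O=L$, (A.2) gives, term by term,
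$$t_\ell(MO\tilde M^*)_{\ell j}=\sum_k\sigma_k\tilde M_{\ell k}\,O\,(\tilde M_{jk})^*=t_j(\tilde MOM^*)_{\ell j}. \tag{A.4}$$
Both $M\tilde M^*$ and $\tilde MM^*$ are multiplication by $f\tilde f$. If $f\tilde f$ is a constant $c$, then $\tilde M^*=cM^{-1}$ and $M^*=c\tilde M^{-1}$, and (A.4) with $O=L$ is (A.3).

Otherwise $(f\tilde f)_r\ne0$ for some $r\ge1$. Lemma A.1 and (A.4) with $O=I$ then give $t_{\ell+r}=t_\ell$ for all $\ell$. So $|t_\ell|$ is bounded below. By (A.2) and the invertibility of $M$, so is $|\sigma_k|$. □

*Proof of Theorem 3.1.* Apply Lemma A.1 to $t_\ell P-t_j\tilde P$. It shows that (A.3) is equivalent to
$$t_\ell(h_r+\delta_{\ell j}\alpha_r)=t_j(\tilde h_r+\delta_{\ell j}\tilde\alpha_r)\quad\text{for triangular }(\ell,j,r), \tag{A.5}$$
$$t_\ell W_r=t_j\tilde W_r\quad\text{for triangular }(\ell-1,j-1,r-1). \tag{A.6}$$
In particular, $\tilde h_0=h_0$ and $\tilde W_1=W_1$. Say that $t$ is *flat* if $t_{\ell+2}=t_\ell$ for all $\ell\ge1$. The first relabeling of Section 2, applied to $\tilde\vartheta$, multiplies $t_\ell$ by $(-1)^\ell$ and so does not affect flatness.

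*Step 1: $t$ is flat.* After relabeling, $t_1t_2>0$. Let $F$ denote either $(h_r,\alpha_r)$ or $W_r$, with $r\ge1$. Use $j=\ell+r$ in (A.5) and $j=\ell+r-1$ in (A.6), letting $\ell\ge1$ run through each parity class. If $j-\ell$ is even, we obtain $\tilde F=F$. If it is odd, we obtain
$$t_1F=t_2\tilde F,\qquad t_2F=t_1\tilde F, \tag{A.7}$$
and adding these gives $\tilde F=F$ again. Thus $\tilde P=P$. By Lemma A.2(a), $\tilde f=f$ and, after the second relabeling if necessary, $\tilde m=m$.

If $t_1\ne t_2$, then (A.7) and Lemma A.2(c) show that $\vartheta$ is antipodal. If $t_1=t_2\ne1$, the triples $(0,r,r)$ and $(r,0,r)$ give $h_r\pm\lambda_r\alpha_r/2=0$ for all $r\ge1$, so $\vartheta$ is uniform. In the remaining case $t\equiv1$, and then $\sigma\equiv1$ by (A.2). This proves (i) when $t$ is flat.

*Step 2: $t$ is not flat.* For $r\ge2$ and $\ell\ge1$, (A.6) gives $t_\ell W_r=t_{\ell+r-1}\tilde W_r=t_{\ell+2}W_r$. Hence $W_r=\tilde W_r=0$, and $\tilde W=W=W_1$.

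Call $(L,r)$, with $r\ge1$, *active* if $(h_r,\alpha_r)\ne0$. For an inactive pair, (A.5) gives $(\tilde h_r,\tilde\alpha_r)=0$. If no pair is active, then $\tilde P=P$ and $\vartheta$ is uniform, so (i) holds.

Consider an active pair. Multiplying (A.5) by its version with $\ell$ and $j$ exchanged gives
$$h_r^2-\delta_{\ell j}^2\alpha_r^2=\tilde h_r^2-\delta_{\ell j}^2\tilde\alpha_r^2$$
for infinitely many values of $\delta_{\ell j}^2$. The functions are real analytic, so $\tilde h_r=\pm h_r$ and $\tilde\alpha_r=\pm\alpha_r$. With $\varepsilon=\pm1$, there are two possibilities.

- Suppose that $(\tilde h_r,\tilde\alpha_r)=\varepsilon(h_r,\alpha_r)$. For $\ell\ne j$, one of $h_r\pm\delta_{\ell j}\alpha_r$ is nonzero, so $t_\ell=\varepsilon t_j$ on triangular triples. If $r\ne2$, this gives $t_\ell=\varepsilon t_{\ell+r}=t_{\ell+2}$, which is excluded. Hence $r=2$ and $\varepsilon=-1$. The triple $(1,1,2)$ then forces $h_2=0$.
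- Otherwise $h_r$ and $\alpha_r$ are both nonzero, and $(\tilde h_r,\tilde\alpha_r)=\varepsilon(h_r,-\alpha_r)$. Now (A.5) reads $(t_\ell-\varepsilon t_j)h_r+\delta_{\ell j}(t_\ell+\varepsilon t_j)\alpha_r=0$, so $h_r$ is a multiple of $\alpha_r$. If $r=2$, the triple $(1,1,2)$ gives $\varepsilon=1$.

In both cases, after redefining $\varepsilon$ in the first, we have $\alpha_r\neq0$ and
$$h_r=p\alpha_r,\qquad(\tilde h_r,\tilde\alpha_r)=\varepsilon(h_r,-\alpha_r),\qquad t_\ell(p+\delta_{\ell j})=\varepsilon t_j(p-\delta_{\ell j}) \tag{A.8}$$
on triangular triples. Here $\varepsilon=1$ if $r=2$, and $p\ne0$ if $r\ne2$.

Suppose that $r\ge3$. For $e=r$ and for $e=r-2$, (A.8) gives
$$\ell\log|t_{\ell+e}/t_\ell|\to2p/e\qquad(\ell\to\infty).$$
We can pass from $\ell$ to $\ell+r(r-2)$ in $r-2$ steps of length $r$, or in $r$ steps of length $r-2$. Comparing the two paths gives $p(r-2)/r=pr/(r-2)$, a contradiction.

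So active pairs have $r\in\{1,2\}$. By (A.8), $t_{\ell+2}/t_\ell$ tends to $1$ if $r=1$ and to $-1$ if $r=2$. All active pairs therefore share the same $r$. They also share $\varepsilon$ and $p$, which are determined by $t$.

*Step 3: the two families.* If $r=1$, then $m$ is Möbius by Lemma A.2(b). The first relabeling changes the sign of $\varepsilon=-\lim t_{\ell+1}/t_\ell$, so assume $\varepsilon=-1$. Then $\tilde V=V$, and $\tilde m=\pm m$.

If $r=2$, then $m=m_G$, and $V=V_F$ with $F=G^{-1}LG$. Since $\tilde V=W-\nabla\alpha$, we have $\tilde V=V_{-F^\top}$. This is the field associated with $m_{G^{-\top}}$, so $\tilde m=\pm m_{G^{-\top}}$.

In both cases the second relabeling removes the sign, and $m$ is not orthogonal because some $\alpha$ is nonzero. Moreover, for every $L$,
$$h=h_0+p\alpha,\qquad\tilde h=h_0-p\tilde\alpha,\qquad V\cdot\nabla\log J=\lambda_r\alpha .$$
With $\rho:=\frac12-p/\lambda_r$, (A.1) becomes $V\cdot\nabla\log(f/J^\rho)=-h_0$. Evaluating at a critical point gives $h_0=0$, so $f\propto J^\rho$. The same argument with $-p$ gives $\tilde f\propto\tilde J^{1-\rho}$. This proves (ii) and (iii).

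*Step 4: the converse.* Let $r=1$ in case (ii) and $r=2$ in case (iii). Put $p:=\lambda_r(\frac12-\rho)$ and $\varepsilon:=(-1)^r$. Define $t$ by $t_0=t_{r-1}=1$ and the last relation in (A.8), that is,
$$\frac{t_{\ell+1}}{t_\ell}=\frac{\ell+(d-1)(1-\rho)}{\ell+(d-1)\rho}\quad(r=1),\qquad\frac{t_{\ell+2}}{t_\ell}=-\frac{\ell+d(1-\rho)}{\ell+d\rho}\quad(r=2).$$
We exclude the values of $\rho$ for which a numerator or a denominator vanishes. Then $t_\ell$ is nonzero and grows at most polynomially.

By polar decomposition, $m=Q\circ g_1$, where $Q$ is orthogonal and $g_\tau$ is the flow of $\nabla\alpha$ for some $\alpha\in\mathcal H_r$. Likewise $\tilde m=Q\circ\tilde g_1$, where $\tilde g_\tau$ is the flow of $\nabla\tilde\alpha$ and $\tilde\alpha:=-\varepsilon\alpha$. Set
$$O:=\nabla\alpha\cdot\nabla+\rho\,\Delta\alpha,\qquad\tilde O:=\nabla\tilde\alpha\cdot\nabla+(1-\rho)\Delta\tilde\alpha .$$
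Lemma A.1 and (A.8) give $TO=\tilde OT$ on $C^\infty$. The operator $e^{\tau O}$ composes with $g_\tau$ and multiplies by the $\rho$th power of its Jacobian, and similarly for $e^{\tau\tilde O}$. For smooth $v$, the derivative of $e^{-\tau\tilde O}Te^{\tau O}v$ in $\tau$ vanishes. Since $T$ commutes with orthogonal maps,
$$T\{J^\rho\,(v\circ m)\}=\tilde J^{1-\rho}\,(Tv)\circ\tilde m .$$
Taking $v=1$ and integrating shows that $\int J^\rho=\int\tilde J^{1-\rho}$. Hence $TM=\tilde MT$.

For $\ell\ge1$, take $b_\ell=ce^{-\ell}$ and $a_\ell=t_\ell b_\ell$. For small $c$, both $\sum a_\ell Z_\ell$ and $\sum b_\ell Z_\ell$ are positive densities. Finally $AMB=B\tilde MA$, so we may take $\tilde a=b$ and $\tilde b=a$. □

*Proof of Corollary 3.1.* Now $t_\ell>0$ and $\sigma_k>0$. In the preceding proof, the case $r=2$ cannot occur and the first relabeling is never needed. Thus $\tilde m=\pm m$. For nonzero $v\in\mathcal H_1$, (A.2) gives
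$$\int f\tilde f\,(v\circ m)(v\circ\tilde m)=\sum_\ell\frac{t_\ell}{\sigma_1}\|\Pi_\ell Mv\|^2>0,$$
which excludes the minus sign. The remaining assertion follows from (i) and (ii). □

*Proof of Theorem 4.1.* Write $\mathcal D=\mathcal D(\Gamma,\tilde\Gamma)$. By (4), $0<t_\ell\le c_0\langle\ell\rangle^\beta$ and $0<\sigma_k\le c_0\langle k\rangle^\gamma$.

*Step 1: approximate relations.* The operator $\mathcal E:=TM-\tilde M\Sigma=\tilde A^{-1}(\Gamma-\tilde\Gamma)B^{-1}$ satisfies
$$\|\Lambda^{-\beta-d/2}\,\mathcal E\,\Lambda^{-\gamma-d/2}\|_{\rm HS}\le c_0^2\,\mathcal D .$$
If $u$ is a polynomial, then $M^{-1}u\in H^s$ and $\Sigma M^{-1}u\in H^1$. Using $\Sigma L=L\Sigma$ and $\tilde ML=\tilde P\tilde M$, we find
$$(TP-\tilde PT)u=(\mathcal EL-\tilde P\mathcal E)M^{-1}u .$$

By the chain rule and interpolation, $M^{-1}$ is bounded on $H^t$ for $0\le t\le s$. Also $\tilde P^*:H^{t+1}\to H^t$ is bounded for $0\le t\le s-2$. Both bounds are uniform on $\Theta$. In view of (3), it follows that
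$$\|t_\ell P_{\ell j}-t_j\tilde P_{\ell j}\|_{\rm HS}\le C\mathcal D\,\langle\ell\rangle^{\beta+d/2}\langle j\rangle^{\gamma+d/2}(\langle\ell\rangle+\langle j\rangle).$$
For fixed $L$ and $r$, Lemma A.1 and the orders of $c_{\ell jr}$ and $c^+_{\ell jr}$ now give
$$\|t_\ell(h_r+\delta_{\ell j}\alpha_r)-t_j(\tilde h_r+\delta_{\ell j}\tilde\alpha_r)\|\le C\mathcal D\langle\ell\rangle^{q}, \tag{A.9}$$
$$\|t_\ell W_r-t_j\tilde W_r\|\le C\mathcal D\langle\ell\rangle^{q-1}, \tag{A.10}$$
on the triples of (A.5) and (A.6), respectively.

*Step 2: localization.* If $\mathcal D=0$, then (A.2), (A.5), and (A.6) hold. From that point on, the proofs of the direct part of Theorem 3.1 and of Corollary 3.1 need only $C^3$ maps and densities. So $\mathcal D=0$ implies $\tilde\vartheta=\vartheta$ whenever $\vartheta$ is regular.

Suppose that the theorem fails. Since $\sup_\ell\langle\ell\rangle^{-q}|t_\ell-1|$ is bounded, it fails along a sequence of pairs with $\mathcal D\to0$. By compactness, along a subsequence both members tend to the same regular model $\vartheta_*$. It therefore suffices to prove the inequality when both models lie in a small neighborhood of $\vartheta_*$. There, any fixed finite set of the $t_\ell$ is close to one, and any fixed harmonic components of $h,\alpha,W$ are close to their values at $\vartheta_*$.

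*Step 3: degrees of equal parity.* We claim that
$$|t_{\ell+2}-t_\ell|\le C\mathcal D\langle\ell\rangle^{q-1},\qquad\ell\ge1. \tag{A.11}$$
By Lemma A.2(b), there are $L$ and $r\ge2$ such that $W_r\ne0$ or $\alpha_r\ne0$ at $\vartheta_*$. In the first case, (A.11) follows from (A.10) for the pairs $(\ell,\ell+r-1)$ and $(\ell+2,\ell+r-1)$.

In the second case, add the expression in (A.9) to its version with $\ell$ and $j$ exchanged. The sum is
$$(t_\ell+t_j)(h_r-\tilde h_r)+\delta_{\ell j}(t_\ell-t_j)(\alpha_r+\tilde\alpha_r).$$
Taking the inner product with $\alpha_r+\tilde\alpha_r$ gives
$$|\delta_{\ell j}(t_\ell-t_j)-\kappa(t_\ell+t_j)|\le C\mathcal D\langle\ell\rangle^q,\qquad\kappa:=\frac{\langle\tilde h_r-h_r,\alpha_r+\tilde\alpha_r\rangle}{\|\alpha_r+\tilde\alpha_r\|^2}. \tag{A.12}$$

If $r$ is even, the choice $\ell=j=r$ shows that $|\kappa|\le C\mathcal D$. If $r$ is odd, then for each fixed triangular triple (A.12) gives
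$$\log(t_\ell/t_j)=2\kappa/\delta_{\ell j}+O(\kappa^2+\mathcal D).$$
Sum this along the two paths from $\ell_0$ to $\ell_0+r(r-2)$ used earlier. The two sums of $1/\delta_{\ell j}$ are asymptotic to $(r-2)/(r\ell_0)$ and $r/\{(r-2)\ell_0\}$, so they differ for some fixed $\ell_0$. Hence $|\kappa|\le C(\kappa^2+\mathcal D)$. As $\kappa$ is small in the neighborhood, again $|\kappa|\le C\mathcal D$.

For $j\ne\ell$ we have $|\delta_{\ell j}|\ge c\langle\ell\rangle$. So (A.12) yields $|t_\ell-t_j|\le C\mathcal D\langle\ell\rangle^{q-1}$ on triangular triples. The pairs $(\ell,\ell+r)$ and $(\ell+2,\ell+r)$ give (A.11).

*Step 4: the remaining constants.* Summing (A.11), each $t_\ell$ with $\ell\ge1$ is within $C\mathcal D\langle\ell\rangle^q$ of $t_1$ or $t_2$, according to its parity.

Since $\vartheta_*$ is not antipodal, Lemma A.2(c) provides a component $F$ that is nonzero at $\vartheta_*$, of the form $(h_r,\alpha_r)$ with $r$ odd or $W_r$ with $r$ even. Use (A.9) with $j=\ell+r$, or (A.10) with $j=\ell+r-1$, first for $\ell=1,3$ and then for $\ell=2,4$. This gives
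$$\|t_1F-t_2\tilde F\|+\|t_2F-t_1\tilde F\|\le C\mathcal D .$$
Hence $|t_1-t_2|\,\|F+\tilde F\|\le C\mathcal D$, and so $|t_1-t_2|\le C\mathcal D$.

Since $\vartheta_*$ is not uniform, some $(h_r,\alpha_r)$ with $r\ge1$ is nonzero at $\vartheta_*$. By (A.9) for the pairs $(1,1+r)$ and $(2,2+r)$, it is within $C\mathcal D$ of $(\tilde h_r,\tilde\alpha_r)$. The pairs $(0,r)$ and $(r,0)$ then give
$$|1-t_1|\,\|h_r\pm\lambda_r\alpha_r/2\|\le C\mathcal D .$$
Thus $|t_1-1|\le C\mathcal D$, which completes the proof. □

*Proof of Theorem 4.2.* We use the following standard fact. For independent, identically distributed Hilbert-space variables with norm at most $z$, the centered sample mean has $p$th absolute moment at most $C_p(z/\sqrt n)^p$, for every $p\geq1$.

Let $\mathcal D_n$ be the distance between the fitted and the true operators. Then $\mathcal D_n\le2\mathcal D(\hat\Gamma,\Gamma)$, so $E\mathcal D_n^4\le Cn^{-2}$. On a compact set of regular models, Theorem 4.1 gives $|t_\ell-1|\le C\langle\ell\rangle^q\mathcal D_n$ for $t_\ell=a_\ell/\hat a_\ell$. As $0<\hat a_\ell\le1$, the assertion about $\hat a$ follows.

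Put $\mu:=b_1fm$. On $\Theta$, $|\mu|\ge c$ and $\|\mu\|_{H^s}\le C$. By (2), $E\mu^\circ=\sum_{\ell\le K}\mu_\ell$. Each summand of $\mu^\circ$ has squared norm $\sum_{\ell\le K}N_\ell/a_\ell^2\le CK^{2\beta+d-1}$. Therefore
$$\|E\mu^\circ-\mu\|^2\le CR_n,\qquad E\|\mu^\circ-E\mu^\circ\|^p\le C_pR_n^{p/2}.$$
The inequality $\big|u/|u|-v/|v|\big|\le2|u-v|/|v|$ gives the bound for $m^\circ$.

Next, $\hat\mu=T\mu^\circ$, and so
$$\|\hat\mu-\mu^\circ\|\le C\mathcal D_n\|\mu^\circ\|_{H^q}\le C\mathcal D_n\big\{1+K^{q-s}+K^q\|\mu^\circ-E\mu^\circ\|\big\}.$$
By the Cauchy–Schwarz inequality,
$$E\|\hat\mu-\mu^\circ\|^2\le Cn^{-1}(1+K^{2q}R_n).$$
This is $o(R_n)$, because (3) implies $2q<2s+2\beta+d-1$.

Finally, $\|u_\ell\|_\infty\le N_\ell^{1/2}\|u_\ell\|$ gives $E\|\mu^\circ-\mu\|_\infty^p\le C_pK^{-p\{s-(d-1)/2\}}$. Taking $p$ large, we see that $\inf_x|\mu^\circ(x)|\ge c/2$ outside an event of probability $o(R_n)$. Off that event, $|\hat m-m^\circ|\le C|\hat\mu-\mu^\circ|$. On it, $|\hat m-m^\circ|\le2$. □

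*Proof of Theorem 5.1.* In this proof and the next, both errors have a uniform component of weight at least one half, and $B$ is Hilbert–Schmidt. The joint density is then the kernel of $\Gamma$ and is at least $1/4$. For one observation, the chi-squared divergence between two such models satisfies
$$\chi^2\le4\|\Gamma-\tilde\Gamma\|_{\rm HS}^2. \tag{A.13}$$

Put $\eta:=n^{-1/(2s+2\beta+d-1)}$, and choose $I\asymp\eta^{1-d}$ disjoint caps of radius $\eta$. For the cap centered at $z$, let $L$ generate unit-speed rotation in a plane orthogonal to $z$. Fix an integer $e\ge\beta/2$ and a nonzero $C^\infty$ function $\phi$ with compact support in $(0,1/4)$. With $y:=(1-z\cdot x)/\eta^2$ and $\Delta$ applied coordinatewise, define
$$W(x):=\eta^{s-1+2e}\Delta^e\{\phi(y)Lx\}.$$
Direct differentiation gives $W=\eta^{s-1}\phi_\eta(y)Lx$, where
$$\phi_\eta:=\big\{y(2-\eta^2y)\partial_y^2+(d+1)(1-\eta^2y)\partial_y-(d-1)\eta^2\big\}^e\phi .$$
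As $\eta\to0$, $\phi_\eta$ converges in $C^\infty$ to $\{2y\partial_y^2+(d+1)\partial_y\}^e\phi$. This limit is nonzero by uniqueness for linear differential equations.

The field $W$ is divergence free and supported in the cap. Its flow is $g_\tau(x)=\exp\{\tau\eta^{s-1}\phi_\eta(y)L\}x$. For $|\tau|\le1$ and $i\le s$, the derivatives of $g_\tau-\mathrm{id}$ of order $i$ are $O(\eta^{s-i})$. Moreover,
$$\|g_1-\mathrm{id}\|^2\asymp\eta^{2s+d-1},\qquad\|W\|^2_{H^{-\beta}}\le C\eta^{2s+2\beta+d-1}=C/n .$$
The second bound follows by interpolation between $L^2$ and $H^{-2e}$.

For each subset of the caps, let $m$ be the composition of $m_0$ with the corresponding maps $g_1$. For large $c_0$ and $n$, all $2^I$ models $(m,1,a^0,b^0)$ lie in $\mathcal N$. If two subsets differ by one cap, then
$$(\tilde M-M)v=\int_0^1W\cdot\nabla\{(Mv)\circ g_\tau\}\,d\tau .$$
These compositions are uniformly bounded on $H^\gamma$. By Lemma A.1, the symmetry of $c^+_{\ell jr}$ in $(\ell,j)$, and $\gamma\ge\beta$,
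$$\|\Gamma-\tilde\Gamma\|^2_{\rm HS}\le C\|\Lambda^{-\beta}(W\cdot\nabla)\Lambda^{-\gamma}\|^2_{\rm HS}\le C\sum_{j\le\ell}\sum_r\langle\ell\rangle^{-2\beta}\langle j\rangle^{-2\gamma}c^+_{\ell jr}\|W_r\|^2 .$$
Only $r\le2\ell$ contributes. Applying Lemma A.1 to multiplication by an element of $\mathcal H_r$ and summing over $\ell$ gives $\sum_\ell c_{\ell jr}=N_j$. The same identity on $\mathbb S^{d+1}$ gives $\sum_\ell c^+_{\ell jr}\le C\langle j\rangle^d$. Since $2\gamma>d+1$,
$$\|\Gamma-\tilde\Gamma\|^2_{\rm HS}\le C\|W\|_{H^{-\beta}}^2\sum_j\langle j\rangle^{d-2\gamma}\le C/n .$$

By (A.13), the $n$-sample laws of neighboring models have bounded chi-squared divergence. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then bounds the minimax risk below by $cI\eta^{2s+d-1}\asymp R_n$. □

*Proof of Theorem 5.2.* By rotating the responses, assume that $Q$ is the identity. Let $A$ and $B$ have values $a^0_\ell$ and $b^0_\ell$. The multiplier $S_\tau:=(\mathrm{Id}+e^{2\tau\Delta})/2$, $\tau>0$, corresponds to an error law with coefficients in $[1/2,1]$. Let $g_\tau$ be the flow of $2\nabla\log f_0$, and put $f_\tau:=f_0+\tau\Delta f_0$. Identifying error laws with their multipliers, consider
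$$\vartheta=(\mathrm{id},f_0,AS_\tau,B),\qquad\tilde\vartheta=(g_\tau,f_\tau,A,S_\tau B).$$
Both lie in $\mathcal N$ for large $c_0$ and small $\tau$. We have $\Gamma-\tilde\Gamma=AF_\tau B$, where
$$F_\tau v:=S_\tau(f_0v)-f_\tau\cdot(S_\tau v)\circ g_\tau .$$

Taylor's formula gives
$$\|S_\tau u-u-\tau\Delta u\|\le C\tau^2\|u\|_{H^4},\qquad\|u\circ g_\tau-u-2\tau\nabla\log f_0\cdot\nabla u\|\le C\tau^2\|u\|_{H^2}.$$
The term of order $\tau$ in $F_\tau v$ is therefore
$$\Delta(f_0v)-v\Delta f_0-2\nabla f_0\cdot\nabla v-f_0\Delta v=0,$$
and $\|F_\tau v\|\le C\tau^2\|v\|_{H^4}$. Since $\gamma>(d+7)/2$, the operator $\Lambda^4B$ is Hilbert–Schmidt. By (A.13), $\chi^2\le C\tau^4$.

Take $\tau=n^{-1/4}$. The two $n$-sample laws have bounded chi-squared divergence, while $\|g_\tau-\mathrm{id}\|^2\ge cn^{-1/2}$ because $f_0$ is not constant. The two-point bound (Tsybakov 2009, Theorem 2.2) gives the result. □

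## REFERENCES

Andrews, G. E., Askey, R., and Roy, R. (1999), *Special Functions*, Cambridge: Cambridge University Press.

Branson, T., Ólafsson, G., and Ørsted, B. (1996), "Spectrum Generating Operators and Intertwining Operators for Representations Induced From a Maximal Parabolic Subgroup," *Journal of Functional Analysis*, 135, 163–205.

Capitao-Miniconi, J., and Gassiat, É. (2023), "Deconvolution of Spherical Data Corrupted With Unknown Noise," *Electronic Journal of Statistics*, 17, 607–649.

Chang, T. (1986), "Spherical Regression," *The Annals of Statistics*, 14, 907–924.

——— (1989), "Spherical Regression With Errors in Variables," *The Annals of Statistics*, 17, 293–306.

Chesher, A. (1991), "The Effect of Measurement Error," *Biometrika*, 78, 451–462.

Delattre, S., Hoffmann, M., Picard, D., and Vareschi, T. (2012), "Blockwise SVD With Error in the Operator and Application to Blind Deconvolution," *Electronic Journal of Statistics*, 6, 2274–2308.

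Di Marzio, M., Panzera, A., and Taylor, C. C. (2014), "Nonparametric Regression for Spherical Data," *Journal of the American Statistical Association*, 109, 748–763.

——— (2019), "Nonparametric Rotations for Sphere-Sphere Regression," *Journal of the American Statistical Association*, 114, 466–476.

Downs, T. D. (2003), "Spherical Regression," *Biometrika*, 90, 655–668.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022), "Deconvolution With Unknown Noise Distribution Is Possible for Multivariate Signals," *The Annals of Statistics*, 50, 303–323.

Healy, D. M., Hendriks, H., and Kim, P. T. (1998), "Spherical Deconvolution," *Journal of Multivariate Analysis*, 67, 1–22.

Helgason, S. (1978), *Differential Geometry, Lie Groups, and Symmetric Spaces*, New York: Academic Press.

Jeon, J. M., and Van Keilegom, I. (2023), "Density Estimation and Regression Analysis on $\mathbb S^d$ in the Presence of Measurement Error," arXiv:2301.03000.

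Knapp, A. W., and Stein, E. M. (1971), "Intertwining Operators for Semisimple Groups," *Annals of Mathematics*, 93, 489–578.

Ólafsson, G., and Pasquale, A. (2012), "The $\mathrm{Cos}^\lambda$ and $\mathrm{Sin}^\lambda$ Transforms as Intertwining Operators Between Generalized Principal Series Representations of $SL(n+1,\mathbb K)$," *Advances in Mathematics*, 229, 267–293.

Reiersøl, O. (1950), "Identifiability of a Linear Relation Between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

Rosenthal, M., Wu, W., Klassen, E., and Srivastava, A. (2014), "Spherical Regression Models Using Projective Linear Transformations," *Journal of the American Statistical Association*, 109, 1615–1624.

——— (2017), "Nonparametric Spherical Regression Using Diffeomorphic Mappings," arXiv:1702.00823.

Schennach, S. M., and Hu, Y. (2013), "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information," *Journal of the American Statistical Association*, 108, 177–186.

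Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
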